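\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\VAR}{VAR}
\DeclareMathOperator{\COV}{COV}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal Alignments with a Large Gap Penalty]{The Size of the Bias and of the Fluctuation in Optimal Alignments with a Large Gap Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60K35; Secondary 60C05, 60F17, 65C05}
\keywords{Sequence alignment, random letter change, fluctuation, gap penalty, last passage percolation.}

\begin{abstract}
Amsalu, Hauser and Matzinger designed a Monte Carlo test which certifies that a random letter change has a biased effect on the optimal alignment score of two random strings. The test ignores what is gained by realigning the strings after the change, and their application to DNA required a raised gap penalty. We ask how much bias the test misses when the gap penalty is large, and how much of the fluctuation is then due to the alignment at all.

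We answer both questions for independent i.i.d.\ strings of length $n$ over a finite alphabet, any symmetric non-additive substitution matrix, and a penalty $\delta$ per unaligned letter, when first $n\to\infty$ and then $\delta\to\infty$. We compute the expected effect of changing one random $a$ into $b$ up to an error $o(1/\delta)$. It exceeds the best bound available to the test by $\alpha\|R_a-R_b\|^2/\delta+o(1/\delta)$. Here $R_a,R_b$ are rows of the doubly centered matrix, and $\alpha$ is a universal constant defined by a Brownian last passage problem. We also show that, for large $\delta$, the score is an explicit linear function of the letter counts plus a remainder whose variance has exact order $n/\delta^2$. For match/mismatch scores with equiprobable letters, this is the order of the variance of the score itself.
\end{abstract}

\maketitle

\section{Introduction}

Let $\A$ be a finite alphabet, and let $X_i,Y_j$ $(i,j\in\Z)$ be independent letters which take the value $a\in\A$ with probability $p_a>0$. An \emph{alignment} $\pi$ of $X=X_1\ldots X_n$ and $Y=Y_1\ldots Y_n$ pairs some letters of $X$ with letters of $Y$, respecting their order. The remaining letters are aligned with gaps. A pair $(x,y)$ earns $S(x,y)$, where $S$ is a symmetric \emph{substitution matrix}, and each letter aligned with a gap costs the \emph{gap penalty} $\delta$. We write $L_n=L_n(S)$ for the largest total score of an alignment. By superadditivity \cite{CS}, the limit
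$$\lambda(S):=\lim_{n\to\infty}E[L_n(S)]/n$$
exists.

Steele's inequality \cite{Steele} gives $\VAR[L_n]=O(n)$. The usual route to a matching lower bound is to find a small random modification of the strings which tends to increase the score \cite{LM,HoM,LMT,GHL}. In the simplest one, we fix two different letters $a,b$, pick uniformly one of the $a$'s in the two strings (if there is any), and turn it into a $b$. Let $\tilde L_n$ be the new optimal score. We call
$$\beta_n(a,b):=E[\tilde L_n-L_n]$$
the \emph{bias} of this change.

Amsalu, Hauser and Matzinger \cite{AHM} found a way to bound the bias by simulation. If the alignment is held fixed, the mean effect of the change is proportional to its score under
$$T(x,y):=\one_{\{x=a\}}\big(S(b,y)-S(a,y)\big)+\one_{\{y=a\}}\big(S(x,b)-S(x,a)\big),$$
where gaps score zero. Their argument yields $\liminf_n\beta_n(a,b)\ge\Theta(a,b)$, with
\begin{equation}\label{Theta}
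\Theta(a,b):=\sup_{\epsilon>0}\frac{\lambda(S)-\lambda(S-\epsilon T)}{2\epsilon p_a}.
\end{equation}
(We normalize by $2p_a$ because the two strings contain about $2np_a$ letters $a$.) They prove that $\Theta(a,b)>0$ implies a variance of order $n$, and they test this condition by Monte Carlo. Thus $\Theta(a,b)$ is the bias which their test could certify with unlimited computing time. It leaves out the gain from realigning.

{\footnotesize For example, let a match score $1$ and a mismatch $0$, and take $\delta=1/2$. The strings $aab$ and $aba$ have the two optimal alignments
$$\begin{array}{c|c|c}a&a&b\\\hline a&b&a\end{array}\qquad\qquad
\begin{array}{c|c|c|c}a&a&b&\\\hline &a&b&a\end{array}$$
of score $1$. Change the first letter of the upper string into $b$. The left alignment loses a point, but the optimal score stays at $1$ because the right alignment takes over.\par}

This omission can be decisive. For the longest common subsequence, some optimal alignment pairs only equal letters. Its $T$-score is at most zero, so $\Theta(a,b)\le0$ for every letter distribution. For the BLASTZ matrix, the authors of \cite{AHM} reached significance after raising $\delta$ from $400$ to $1200$. It is therefore natural to ask what a large gap penalty does. How much of the bias does the test still miss? And how much of the fluctuation then comes from aligning the strings, rather than from counting their letters? The present paper answers both questions.

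Let us describe the closest earlier work. Hwa and L\"assig \cite{HL} and Drasdo, Hwa and L\"assig \cite{DHL} studied large gap penalties by scaling arguments and simulation, which point to the order $1/\delta$ for the gain in score due to gaps. Duan, Matzinger and Popescu \cite{DMP} separated the letter counts from the rest of the score for binary strings. They obtained a Tracy--Widom limit in a model where the number of gaps is a small power of $n$. Here the gaps have positive density, and the remainder behaves differently. Hauser and Matzinger \cite{HM} proved that optimal alignments are locally unique in most places, for fair binary letters and a small proportion of gaps in one string. Our Lemmas \ref{cover}--\ref{few} extend their argument from exact ties to near ties. The lower bounds in \cite{LM,HoM,LMT,GHL,AHM} require an asymmetry or assume a bias. To our knowledge, neither the bias nor the coefficient of $n$ in the variance has been evaluated asymptotically before.

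\section{Details of the results}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, or of $L^2(p\otimes p)$ for functions of two letters. Decompose
$$S(x,y)=\mu+s(x)+s(y)+R(x,y),$$
where $\mu:=E[S(X_1,Y_1)]$ and $s(x):=E[S(x,Y_1)]-\mu$. The matrix $R$ is symmetric and \emph{doubly centered}, that is, it has mean zero in each variable. We denote its rows by $R_x:=R(x,\cdot)$. \emph{Throughout, we assume that $S$ is not additive, meaning $R\neq0$.} Otherwise optimal alignments have no gaps once $\delta$ is large. Define $W_n$ by
\begin{equation}\label{defW}
L_n=n\mu+\sum_{i=1}^n\big(s(X_i)+s(Y_i)\big)+W_n .
\end{equation}

The length $n$ always tends to infinity before $\delta$ does. For quantities depending on both, we write
$$u\simeq v\qquad\text{if}\qquad\lim_{\delta\to\infty}\limsup_{n\to\infty}\delta\,|u-v|=0 .$$

Next we define the universal constant. Let $B_k$, $k\in\Z$, be independent standard Brownian motions. For a step function $\gamma:[0,t)\to\Z$, put $B(\gamma):=\int_0^tdB_{\gamma(u)}(u)$. Let $J(\gamma)$ be the total variation of $\gamma$, including a jump from $0$ at the start and a jump to $0$ at the end. Set
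$$\ell(t):=E\sup_\gamma\big(B(\gamma)-J(\gamma)\big),\qquad\alpha:=\lim_{t\to\infty}\ell(t)/t .$$
The same Brownian problem, with a constraint on the jumps in place of a penalty, occurs in the parabolic Anderson model \cite{CMS}. Our first theorem is preparatory.

\begin{theorem}\label{mean}
The limit $\alpha$ exists and lies in $(0,\infty)$. As $\delta\to\infty$,
$$\lambda(S)=\mu+\frac{\alpha\|R\|^2}{\delta}+o(1/\delta).$$
\end{theorem}

The next two theorems are the main results.

\begin{theorem}\label{bias}
For any two different letters $a,b$, we have
\begin{align}
\beta_n(a,b)&\simeq s(b)-s(a)+\frac{\alpha}{\delta}\big(\|R_b\|^2-\|R_a\|^2\big),\label{bias1}\\
\beta_n(a,b)-\Theta(a,b)&\simeq\frac{\alpha}{\delta}\,\|R_b-R_a\|^2 .\label{bias2}
\end{align}
\end{theorem}

\begin{theorem}\label{var}
There are constants $c,C,\delta_0>0$, depending only on $S$ and $p$, such that for all $\delta\ge\delta_0$,
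\begin{equation}\label{var1}
\frac{c}{\delta^2}\le\liminf_{n\to\infty}\frac{\VAR[W_n]}{n}\le\limsup_{n\to\infty}\frac{\VAR[W_n]}{n}\le\frac{C}{\delta^2}.
\end{equation}
If $s=0$, these are bounds on $\VAR[L_n]/n$. In general,
\begin{equation}\label{var2}
\frac{\VAR[L_n]}{n}\simeq2\|s\|^2+\frac{4\alpha}{\delta}\sum_{x\in\A}p_x\,s(x)\|R_x\|^2 .
\end{equation}
\end{theorem}

If gaps are forbidden, then $\VAR[L_n]/n=2\|s\|^2+\|R\|^2$. So allowing gaps at a very high price removes almost all of the term $\|R\|^2$, and the limits in $n$ and $\delta$ do not commute.

The theorems and their proofs allow $S$ and $p$ to depend on $\delta$, provided that they converge to a limit with $R\ne0$ and $\min_xp_x>0$. We use this in Section \ref{examples}.

Here are the main ideas. Formula \eqref{bias1} is what one gets by formally differentiating Theorem \ref{mean} in $p$. However, that theorem only describes the effect of changing a positive fraction of the letters, and no convexity in $p$ is available to pass to a single letter. We therefore study the realignment directly. It happens at near ties between two alignments, and these affect a fraction $O(1/\delta)$ of the letters. A reversibility identity shows that third competitors are negligible. It follows that the realignment gain is the same for $a\to b$ as for $b\to a$, to first order. The full effects of these two changes are opposite, and this determines the gain.

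For the lower bound in \eqref{var1}, we use the same analysis to show that repeated letters lower the score. For the upper bound, we hide a fraction $\delta^{-2}$ of the letters of $Y$. This makes it impossible to predict which part of $Y$ a given letter $X_i$ is aligned with. The predictable part of the influence of $X_i$ on $W_n$ then has size only $1/\delta$.

\section{Proof of Theorem \ref{mean}}

From now on, $\delta$ is large and $n$ is large in terms of $\delta$. The constants $c,C>0$ and those in $O(\cdot)$ may change from line to line. They depend only on $p$ and on the matrices and functions of letters under consideration, unless a subscript indicates otherwise.

We draw alignments as lattice paths from $(0,0)$ to $(n,n)$. A diagonal step ending at $(i,j)$ aligns $X_i$ with $Y_j$. The steps $(1,0)$ and $(0,1)$ are \emph{gap steps}, and $g(\pi)$ is their number. We call the first coordinate the \emph{level} and the second the \emph{column}. The step from level $i-1$ to level $i$ is the step \emph{in row $i$}. We put $\pi(i)=j$ if it aligns $X_i$ with $Y_j$, and $\pi(i)=*$ if it is a gap step. Terms containing $Y_*$ are read as zero. Then $W_n=\max_\pi W(\pi)$, where
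$$W(\pi):=\sum_{i=1}^nR(X_i,Y_{\pi(i)})-\sum_{x\text{ unaligned}}\big(\delta+\mu/2+s(x)\big).$$
Changing one letter changes $W(\pi)$ by at most a constant which does not depend on $\delta$.

Lemma \ref{chain} of the Appendix, applied conditionally on $X$, gives a variable $U$ with $P(U>u)\le e^{-u^2}$ such that
\begin{equation}\label{unif}
\Big|\sum_iR(X_i,Y_{\pi(i)})\Big|\le C\sqrt n\,\big(\sqrt{g(\pi)}+1+U\big)\quad\text{for all }\pi .
\end{equation}
Let $A^n$ be the event that $U\le\sqrt n/\delta$, so that $P(A^n)\to1$. On $A^n$ we have $W(\pi)\le Cn/\delta-\delta g(\pi)/4$ for all $\pi$, and the path without gaps gives $W_n\ge-Cn/\delta$. Hence
\begin{equation}\label{gaps}
g(\pi)\le\frac{Cn}{\delta^2}+\frac{4(W_n-W(\pi))}{\delta}\quad\text{for all $\pi$, on }A^n .
\end{equation}
Let $\pi^*$ be chosen uniformly among the optimal paths. By \eqref{gaps}, $E[g(\pi^*)]\le Cn/\delta^2$.

We prove Theorem \ref{mean} for slightly more general weights, which we need later. Let $V\neq0$ be symmetric and doubly centered, and let $0\le\epsilon\le1/4$. Give each gap step the weight $-\delta$, and give the diagonal step ending at $(i,j)$ the weight
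$$V(X_i,Y_j)+\epsilon V(X_i,Y_{j+1})+\epsilon V(X_{i+1},Y_j).$$
Let $M(m,m')=M_{V,\epsilon}(m,m')$ be the largest weight of a path from $(0,0)$ to $(m,m')$. The bounds \eqref{unif} and \eqref{gaps} carry over, by treating the three terms separately. Define $\ell_\epsilon(t)$ like $\ell(t)$, with $B(\gamma)$ replaced by
$$\xi(\gamma):=B(\gamma)+\epsilon B(\gamma+1)+\epsilon B(\gamma-1).$$

\begin{lemma}\label{univ}
The limit $\alpha_\epsilon:=\lim_t\ell_\epsilon(t)/t$ exists in $(0,\infty)$, and
$$E[M_{V,\epsilon}(n,n)]/n\simeq\alpha_\epsilon\|V\|^2/\delta .$$
\end{lemma}

\begin{proof}
Put $e(k):=E[M(k,k)]$. We first show that
\begin{equation}\label{finite}
e(k)/\delta\to\ell_\epsilon(t\|V\|^2)\quad\text{when $\delta\to\infty$ and }k/\delta^2\to t>0 .
\end{equation}
Since $V$ is doubly centered, the variables $V(X_i,Y_j)$ are centered and pairwise uncorrelated. Apply the invariance principle for bounded, finitely dependent arrays. For $d$ in any finite set, the processes $u\mapsto\delta^{-1}\sum_{1\le i\le u\delta^2}V(X_i,Y_{i+d})$ converge jointly to $\|V\|B_d$.

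Let $M^N$ be the maximum over paths to $(k,k)$ with at most $N$ gap steps. Up to an error $O_N(1/\delta)$, the variable $M^N/\delta$ is a continuous functional of finitely many of these processes. It converges in law to $\sup_{J(\gamma)\le N}(\|V\|\xi(\gamma)-J(\gamma))$. By \eqref{unif}, a path with $g$ gap steps has weight at most $\delta(C_t(1+U)-g/2)$, and the path without gaps has weight at least $-\delta C_t(1+U)$. So $M^N/\delta$ and $M(k,k)/\delta$ are uniformly integrable, and they coincide unless $4C_t(1+U)\ge N$. Letting $\delta\to\infty$ and then $N\to\infty$, we get \eqref{finite} by Brownian scaling.

To pass to long strings we use the block argument of Alexander \cite{Alexander}, see also \cite[Appendix]{AHM}, counting only block decompositions with few gaps. Note that
\begin{equation}\label{lip}
|e(k+1)-e(k)|\le C .
\end{equation}
Indeed, a path to $(k,k)$ can be extended by a diagonal step. Conversely, a path to $(k+1,k+1)$ can be led from its last point in $[0,k]^2$ straight to $(k,k)$. This removes at most one diagonal step and does not increase the number of gap steps.

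Fix $t\ge2$, and let $m=\lceil t\delta^2\rceil$ and $n=Nm$. Cut an optimal path into $N$ pieces of $m$ rows each. Let $m_l$ be the number of columns by which the $l$-th piece advances. With probability tending to one, $\sum_l|m_l-m|\le Cn/\delta^2\le CtN$. At most $(Ct)^N$ vectors $(m_l)$ satisfy this bound. For a fixed vector, the best total weight has mean $\sum_lE[M(m,m_l)]$. Symmetry, superadditivity and \eqref{lip} give
$$2E[M(m,m_l)]=E[M(m,m_l)]+E[M(m_l,m)]\le e(m+m_l)\le e(2m)+C|m_l-m| .$$
By McDiarmid's inequality, maximizing over the vectors adds at most $C\sqrt{nN\ln t}$ to the expectation. Therefore
$$\frac{\delta\,e(2m)}{2m}\le\delta\lim_n\frac{e(n)}n\le\frac{\delta\,e(2m)}{2m}+\frac C\delta+C\sqrt{\frac{\ln t}{t}},$$
where the left inequality is superadditivity. By \eqref{finite}, the left side tends to $\ell_\epsilon(2t\|V\|^2)/(2t)<\infty$ as $\delta\to\infty$. Letting $t\to\infty$ proves both the existence of $\alpha_\epsilon<\infty$ and the formula. It also gives $\alpha_\epsilon\ge\ell_\epsilon(t)/t$ for large $t$. This is positive, because $\gamma\equiv0$ has mean score zero and is beaten with positive probability.
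\end{proof}

The gap penalties in $W_n$ and $M_{R,0}(n,n)$ differ by $O(1)$ per gap step. Hence $E|W_n-M_{R,0}(n,n)|\le Cn/\delta^2$, and Theorem \ref{mean} follows from \eqref{defW} and Lemma \ref{univ}.

\section{Proof of Theorem \ref{bias}}\label{secbias}

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. We begin with the effect of a letter change on a fixed optimal alignment. As in \cite{AHM,HMpairs}, it is read off from a perturbation of the scoring function.

\begin{lemma}\label{frozen}
For each letter $a$ and each centered function $v$ on $\A$,
\begin{equation}\label{frozen1}
E[v(Y_{\pi^*(I)})\mid X_I=a]\simeq2\alpha\langle R_a,v\rangle/\delta .
\end{equation}
Moreover,
\begin{equation}\label{frozen2}
\Theta(a,b)\simeq s(b)-s(a)+2\alpha\langle R_a,R_b-R_a\rangle/\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be symmetric and doubly centered. For small real $\epsilon$,
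$$W_n+\epsilon\sum_iV(X_i,Y_{\pi^*(i)})\le M_{R+\epsilon V,0}(n,n)+Cg(\pi^*).$$
Take expectations, use Lemma \ref{univ}, and let $\epsilon\to0$ from either side. This gives
$$E[V(X_I,Y_{\pi^*(I)})]\simeq2\alpha\langle R,V\rangle/\delta .$$
Neither side changes when $V$ is transposed, so the symmetry of $V$ can be dropped. Take $V(x,y)=(\one_{\{x=a\}}/p_a-1)v(y)$. All but at most $g(\pi^*)$ letters of $Y$ are aligned, so $E[v(Y_{\pi^*(I)})]=O(\delta^{-2})$, and \eqref{frozen1} follows.

The function $\epsilon\mapsto\lambda(S+\epsilon T)$ is convex. Thus for each $\epsilon>0$,
$$\frac{\lambda(S)-\lambda(S-\epsilon T)}{\epsilon}\le2p_a\Theta(a,b)\le\frac{\lambda(S+\epsilon T)-\lambda(S)}{\epsilon}.$$
The mean of $T$ is $2p_a(s(b)-s(a))$, and $\langle R,T\rangle=2p_a\langle R_a,R_b-R_a\rangle$. Apply Theorem \ref{mean} to $S\pm\epsilon T$ and let $\epsilon\to0$ to get \eqref{frozen2}.
\end{proof}

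We turn to the realignment gain. For a step $e$ in row $i$, let $H(e)$ be the maximum of $W(\pi)$ over the paths which use $e$. Let $H_i^{(1)}\ge H_i^{(2)}$ be the two largest of these values in row $i$, counted with multiplicity. Thus $H^{(1)}_i=W_n$. Put
$$\Delta_i:=H_i^{(1)}-H_i^{(2)},\qquad\Sigma_i:=H_i^{(1)}+H_i^{(2)} .$$
A near tie is a row in which $\Delta_i$ is small. The next lemma shows that two paths with few gaps account for all near ties.

\begin{lemma}\label{cover}
For each $z>0$ there are paths $\pi^{z,1},\pi^{z,2}$, determined by $(X,Y,\pi^*)$, with the following properties.
\begin{enumerate}
\item We have $\Delta_i\le z$ if and only if one of them takes a step $e$ in row $i$ which differs from that of $\pi^*$. Every such step satisfies $H(e)\ge W_n-z$.
\item If $z\le\delta/2$ and $A^n$ holds, each has at most $C(1+z)n/\delta^2$ gap steps.
\end{enumerate}
\end{lemma}

\begin{proof}
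An \emph{excursion} is a path between two vertices of $\pi^*$ which shares no step and no further vertex with $\pi^*$. Its \emph{loss} is the decrease in score when it replaces the corresponding section of $\pi^*$. Losses are nonnegative. Every path consists of excursions and steps of $\pi^*$, and the losses add up. Hence $\Delta_i\le z$ exactly when row $i$ is crossed by an excursion of loss at most $z$.

Choose a minimal family of such excursions which covers these rows, and order it by first row. By minimality, the row intervals of the $l$-th and the $(l+2)$-th excursion are separated by at least one row. So we may insert all odd-numbered excursions into $\pi^*$ to obtain $\pi^{z,1}$, and all even-numbered ones to obtain $\pi^{z,2}$. This proves (1).

At most $2g(\pi^*)$ of the chosen excursions replace a section containing a gap step. Any other one has at least two gap steps. If it crosses $r$ rows, its loss is at least $2(\delta-C)-Cr$, which forces $r\ge c\delta$. On $A^n$ there are thus at most $Cn/\delta$ chosen excursions. Their total loss is at most $Czn/\delta$, and (2) follows from \eqref{gaps}.
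\end{proof}

Let $\eta$ be the reciprocal of a positive integer. Let $z_i$ be the smallest positive multiple of $\eta$ with $\Delta_i\le z_i$. Let $e_i^1$ be the step of $\pi^*$ in row $i$. Let $e_i^2$ be the step of $\pi^{z_i,1}$ in row $i$ if it differs from $e_i^1$, and that of $\pi^{z_i,2}$ otherwise. Then $e_i^2\ne e_i^1$, and
\begin{equation}\label{second}
z_i-\eta\le\Delta_i\le W_n-H(e_i^2)\le z_i .
\end{equation}

We now take $i=I$ and drop this index. Replace $X_I$ by an independent letter $X'$ of law $p$, and mark the new values of $W_n,H,\Delta,\Sigma$ with a prime. Given $I$, the old and the new strings form an exchangeable pair. The letter $X_I$ enters $W(\pi)$ only through the step in row $I$. So for a step $e$ in this row,
$$H'(e)-H(e)=\begin{cases}R(X',Y_j)-R(X_I,Y_j)&\text{if $e$ aligns $X_I$ with $Y_j$,}\\ s(X_I)-s(X')&\text{if $e$ is a gap step.}\end{cases}$$
Let $C_0\ge1$ bound these increments in absolute value, and let $u_1,u_2$ be the increments of $e^1,e^2$. Note that $|\Delta'-\Delta|\le2C_0$. In the rest of this section, $K\ge4C_0$ is an integer and $P_K:=P(\Delta\le K)$.

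The next lemma says that the letters seen at a near tie are nearly independent.

\begin{lemma}\label{typical}
Fix $K$, $\eta$ and a bounded function $F(z;x,x',x^+,u_1,u_2)$. Let $\bar F(z)$ be its mean when $x,x',x^+,y_1,y_2$ are independent letters of law $p$ and $u_k=R(x',y_k)-R(x,y_k)$. Then, for large $\delta$ and $n$,
$$\Big|E\Big[\big(F(z;X_I,X',X_{I+1},u_1,u_2)-\bar F(z)\big)\one_{\{\Delta\le K\}}\Big]\Big|\le C_{K,\eta}\|F\|_\infty\Big(\frac{\sqrt{P_K\ln\delta}}{\delta}+\frac1{\delta^2}\Big).$$
\end{lemma}

\begin{proof}
Assume $\|F\|_\infty\le1$. Consider the list of the $q=1+2K/\eta$ paths $\pi^*,\pi^{z,1},\pi^{z,2}$, for $z=\eta,2\eta,\dots,K$. It determines the rows with $\Delta_i\le K$, and in these rows it determines $z_i,e_i^1,e_i^2$. On $A^n$, each of the paths has at most $G=CKn/\delta^2$ gap steps. A path is specified by the positions and types of its gap steps. So on $A^n$ the list belongs to a deterministic set of size at most $\exp(C_{K,\eta}\,n\ln\delta/\delta^2)$.

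Fix a list in this set, and let the letters be random. Discard the at most $qG$ rows in which $e_i^1$ or $e_i^2$ is a gap step. Let $D$ be the set of remaining rows with $z_i\le K$. For $i\in D$, average $F-\bar F$ over $X'$. The result is a bounded function of $X_i$, $X_{i+1}$ and the letters in two different positions of $Y$. It therefore has mean zero.

Each $X_i$ occurs in at most two of these terms, and each $Y_j$ in at most $q$. Hence the terms split into at most $2q+1$ classes of independent variables. By Hoeffding's inequality, their sum exceeds $w\sqrt{|D|}$ in absolute value with probability at most $C_qe^{-c_qw^2}$. Take $w=C_{K,\eta}\sqrt{n\ln\delta}/\delta$ with a large constant. With probability tending to one, the bound then holds for all lists in the set, and so for the actual list. Finally, divide by $n$ and use $E\sqrt{|D|}\le\sqrt{nP_K}$.
\end{proof}

\begin{lemma}\label{few}
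There is a constant $C$, not depending on $K$, such that $P_K\le CK/\delta$ for all $\delta\ge\delta_0(K)$ and all large $n$.
\end{lemma}

\begin{proof}
Let $\zeta(x)=x^2/(4K)+K/4$ for $|x|\le K$, and $\zeta(x)=|x|/2$ otherwise. The function $\Psi(x,y):=(x+y)/2+\zeta(x-y)$ is symmetric, and it is nondecreasing and $1$-Lipschitz in each variable. Also $\Psi(x,y)\ge\max(x,y)$, with equality when $|x-y|\ge K$. Put $\Phi:=\Psi(H^{(1)},H^{(2)})$.

If $\Delta>K$, then $\Phi'-\Phi\ge u_1$. If $\Delta\le K$, then \eqref{second} gives $\Phi'\ge W_n+\Psi(u_1,u_2-z)$ and $\Phi\le W_n+\Psi(0,-z)+\eta$. Thus
\begin{equation}\label{sumrule}
0=E[\Phi'-\Phi]\ge E[u_1]+E\big[(F-\eta)\one_{\{\Delta\le K\}}\big],
\end{equation}
where $F:=(u_2-u_1)/2+\zeta(z+u_1-u_2)-\zeta(z)$.

For independent letters, $u:=u_1-u_2$ is symmetric with variance $4\|R\|^2$. For $0\le z\le K$, the quantity $\zeta(z+u)-\zeta(z)-\zeta'(z)u$ is nonnegative, and it equals $u^2/(4K)$ when $u\le0$. Hence $\bar F(z)\ge\|R\|^2/(2K)$. Choose $\eta\le\|R\|^2/(4K)$. By \eqref{frozen1}, $E[u_1]\ge-C/\delta$. So \eqref{sumrule} and Lemma \ref{typical} yield
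$$\frac{\|R\|^2}{4K}P_K\le\frac C\delta+C_K\Big(\frac{\sqrt{P_K\ln\delta}}\delta+\frac1{\delta^2}\Big).$$
This implies $P_K\le CK/\delta+C_K\ln\delta/\delta^2$.
\end{proof}

In particular, the error in Lemma \ref{typical} is $o(1/\delta)$. For a quantity $Q$ depending on $\eta$, $\delta$ and $n$, write
$$[\![Q]\!]:=\limsup_{\eta\to0}\limsup_{\delta\to\infty}\limsup_{n\to\infty}\delta|Q| .$$
The influence of steps other than $e^1$ and $e^2$ is measured by
$$\rho:=\Sigma'-H'(e^1)-H'(e^2)\in[0,C].$$
The two largest new values exceed the larger and the smaller of $H'(e^1),H'(e^2)$, respectively, by nonnegative amounts whose sum is $\rho$. With \eqref{second}, this gives
\begin{equation}\label{twobody}
\Sigma'-\Sigma=u_1+u_2+\rho+O(\eta),\qquad\Delta'=|z+u_1-u_2|+O(\rho+\eta).
\end{equation}
The following lemma is the key step.

\begin{lemma}\label{third}
For every $K$, we have $\omega(K):=[\![E[\rho\one_{\{\Delta\le K\}}]]\!]=0$.
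\end{lemma}

\begin{proof}
Fix a smooth even function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi(x):=\chi_0(x/K)$. By exchangeability, $E[(\chi(\Delta)+\chi(\Delta'))(\Sigma'-\Sigma)]=0$. Equivalently,
\begin{equation}\label{rev}
2E[\chi(\Delta)(\Sigma'-\Sigma)]=-E[(\chi(\Delta')-\chi(\Delta))(\Sigma'-\Sigma)] .
\end{equation}
Both integrands vanish when $\Delta>3K$. When $\Delta\le3K$, Taylor's formula and \eqref{twobody} give
\begin{align*}
\chi(\Delta)(\Sigma'-\Sigma)&=\chi(\Delta)\rho+\chi(z)(u_1+u_2)+O(\eta),\\
(\chi(\Delta')-\chi(\Delta))(\Sigma'-\Sigma)&=\chi'(z)(u_1^2-u_2^2)+O\Big(\frac1{K^2}+\frac{\rho+\eta}{K}\Big).
\end{align*}
Both $\chi(z)(u_1+u_2)$ and $\chi'(z)(u_1^2-u_2^2)$ have mean zero for independent letters. By Lemma \ref{typical}, they contribute $o(1/\delta)$. Inserting this into \eqref{rev} and using Lemma \ref{few}, we find
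$$\omega(K)\le\frac CK+\frac CK\,\omega(3K).$$
Lemma \ref{few} also gives $\omega(K)\le CK$. One application of the last display shows that $\omega$ is bounded, and a second shows that $\omega(K)\le C/K$. Since $\omega$ is nonnegative and nondecreasing, it vanishes.
\end{proof}

Let $E_{ab}$ denote expectation given $X_I=a$ and $X'=b$. For a function $\varphi$ on $\A$, define the weighted realignment gain
$$Q_{ab}(\varphi):=E_{ab}\big[\varphi(X_{I+1})\,(W_n'-W_n-u_1)\big].$$

\begin{lemma}\label{gain}
For all $a,b$, we have $Q_{ab}(1)\simeq Q_{ba}(1)$. If $\varphi$ is centered, then $Q_{ab}(\varphi)\simeq0$.
\end{lemma}

\begin{proof}
Fix a smooth even function $\zeta_0$ with $\zeta_0(x)=|x|/2$ for $|x|\ge1$. This time put $\zeta(x):=K\zeta_0(x/K)$. The function $D(x):=\zeta(x)-x/2$ on $[0,\infty)$ is $C$-Lipschitz and vanishes on $[K,\infty)$. We have $W_n+D(\Delta)=\Sigma/2+\zeta(\Delta)$, and the same holds with primes. So when $\Delta\le2K$, \eqref{twobody} gives
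\begin{align*}
W_n'-W_n-u_1={}&D(\Delta)-D(\Delta')+\big(\zeta'(z)-\tfrac12\big)(u_1-u_2)\\
&+\tfrac12\zeta''(z)(u_1-u_2)^2+O(K^{-2}+\rho+\eta).
\end{align*}
When $\Delta>2K$, the left side, $D(\Delta)$ and $D(\Delta')$ all vanish.

Multiply by $\varphi(X_{I+1})$ and apply $E_{ab}$. We evaluate the terms by Lemma \ref{typical}, including the factor $\one_{\{x=a,x'=b\}}/(p_ap_b)$ in $F$. Let $\bar\varphi$ be the mean of $\varphi$. Since $|D(\Delta)-D(z)|\le C\eta\one_{\{\Delta\le K\}}$, we get
$$[\![E_{ab}[\varphi(X_{I+1})D(\Delta)]-\bar\varphi E[D(z)]]\!]=0 .$$
By exchangeability, $E_{ab}[\varphi(X_{I+1})D(\Delta')]=E_{ba}[\varphi(X_{I+1})D(\Delta)]$. So the two terms with $D$ cancel. For independent letters with $x=a$ and $x'=b$, the variable $u_1-u_2$ has mean zero and variance $2\|R_b-R_a\|^2$. Lemmas \ref{few} and \ref{third} bound the error term. With $\nu:=E[\zeta''(z)\one_{\{\Delta\le2K\}}]$, we obtain
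$$[\![Q_{ab}(\varphi)-\bar\varphi\,\nu\,\|R_b-R_a\|^2]\!]\le C/K .$$
The subtracted term is symmetric in $a,b$, and it vanishes if $\bar\varphi=0$. Since $Q_{ab}(\varphi)$ depends on neither $K$ nor $\eta$, both claims follow by letting $K\to\infty$.
\end{proof}

We can now prove Theorem \ref{bias}. Put $w_x:=E[W_n\mid X_I=x]$, so that $E_{ab}[W_n'-W_n]=w_b-w_a$. Equation \eqref{frozen1} evaluates $E_{ab}[u_1]$, since gap steps contribute $O(\delta^{-2})$. Hence
\begin{align*}
w_b-w_a&\simeq2\alpha\langle R_a,R_b-R_a\rangle/\delta+Q_{ab}(1),\\
w_a-w_b&\simeq2\alpha\langle R_b,R_a-R_b\rangle/\delta+Q_{ba}(1).
\end{align*}
Subtracting and using Lemma \ref{gain}, we find
\begin{equation}\label{wab}
w_b-w_a\simeq\alpha\big(\|R_b\|^2-\|R_a\|^2\big)/\delta .
\end{equation}
Let $N_a$ be the number of $a$'s in the two strings. Then $E[\tilde L_n-L_n\mid X,Y]$ is a sum of $N_a$ bounded terms divided by $N_a$. Replacing this denominator by $2np_a$ changes the expectation by $O(n^{-1/2})$. By \eqref{defW} and the symmetry between $X$ and $Y$,
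$$\beta_n(a,b)=s(b)-s(a)+w_b-w_a+O(n^{-1/2}).$$
This proves \eqref{bias1}. Subtracting \eqref{frozen2} gives \eqref{bias2}.

\section{Proof of Theorem \ref{var}}

By \eqref{defW} and symmetry,
$$\frac{\VAR[L_n]}n=2\|s\|^2+4\sum_xp_x\,s(x)\,w_x+\frac{\VAR[W_n]}n .$$
As $s$ is centered, \eqref{var2} follows from \eqref{wab} and \eqref{var1}. It remains to prove \eqref{var1}.

\subsection*{The lower bound}
We first show that the diagonals next to an optimal path score below average. It suffices to do this in the Brownian model.

\begin{lemma}\label{neighbor}
There is $\epsilon\in(0,1/4]$ with $\alpha_\epsilon<\alpha$.
\end{lemma}

\begin{proof}
Let $t$ be a positive integer, and consider only $\gamma$ which jump at multiples of $2^{-k}$. The constants below do not depend on $t$, $k$ or $\epsilon$. For $l=1,\dots,t$, put
$$b_l^r(\gamma):=\int_{l-1}^ldB_{\gamma(u)+r}(u),\qquad m_l(\gamma):=\sum_{|r|\le2}|b_l^r(\gamma)| .$$
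Apply Lemma \ref{chain}(2) to all $2^t$ choices of signs. This gives a variable $U^*$ with $E[U^*]\le C\sqrt t$ such that $\sum_lm_l(\gamma)\le C\sqrt t(\sqrt{J(\gamma)}+1+U^*)$ for all $\gamma$. Hence $\xi-J$ has a maximizer $\gamma^*$. It is almost surely unique, since $\xi(\gamma)-\xi(\gamma')$ is a nondegenerate Gaussian variable for $\gamma\ne\gamma'$. Comparison with $\gamma\equiv0$ gives $E[J(\gamma^*)]\le Ct$, and thus
\begin{equation}\label{ml}
\sum_lE[m_l(\gamma^*)]\le Ct .
\end{equation}

Fix $\gamma$ and $l$. The Gaussian variable $Z=Z_l(\gamma):=b_l^1(\gamma)-2\epsilon b_l^0(\gamma)$ has variance $\sigma^2=1+4\epsilon^2$. Condition on the part of the field $(B_j)$ which is orthogonal to $Z$. Lowering $Z$ by $\sigma^2x$ adds the drift $-x$ to $B_{\gamma(u)+1}$ and the drift $2\epsilon x$ to $B_{\gamma(u)}$, for $u\in[l-1,l)$. The resulting drift of $B_j+\epsilon B_{j+1}+\epsilon B_{j-1}$ is
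$$2\epsilon^2x,\quad\epsilon x,\quad(2\epsilon^2-1)x,\quad-\epsilon x\qquad\text{for}\quad j-\gamma(u)=-1,\,0,\,1,\,2,$$
and zero otherwise. For $x>0$ it is largest along $\gamma$. So if $\gamma$ is optimal, it stays optimal when $Z$ is lowered. Up to a null set, the event $\{\gamma^*=\gamma\}$ therefore has the form $\{Z<\theta\}$, where $\theta$ depends only on the orthogonal part.

Let $\gamma'$ equal $\gamma+1$ on $[l-1,l)$ and $\gamma$ elsewhere. Then $J(\gamma')\le J(\gamma)+2$. Raising $Z$ by $\sigma^2x$ raises $\xi(\gamma')-\xi(\gamma)$ by at least $x$. Hence on $\{\gamma^*=\gamma\}$,
$$\theta\le Z+\sigma^2\big(2+\xi(\gamma)-\xi(\gamma')\big)\le C(1+m_l(\gamma)).$$
The conditional mean of $Z$ given $Z<\theta$ is $-\sigma\kappa(\theta/\sigma)$. Here $\kappa$, the ratio of the standard normal density to its distribution function, is positive and decreasing. Summing over $\gamma$, we get
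$$E[Z_l(\gamma^*)]\le-E\big[\kappa\big(C(1+m_l(\gamma^*))\big)\big].$$
By \eqref{ml} and Markov's inequality, the sum of the right side over $l$ is at most $-ct$. Using \eqref{ml} again, $E[B(\gamma^*+1)]\le-ct+C\epsilon t$. By symmetry the same bound holds for $E[B(\gamma^*-1)]$. Choose $\epsilon$ with $C\epsilon\le c/2$. Then
$$\ell(t)\ge E[B(\gamma^*)-J(\gamma^*)]\ge E[\xi(\gamma^*)-J(\gamma^*)]+c\epsilon t .$$
As $k\to\infty$, the last expectation increases to $\ell_\epsilon(t)$. Thus $\alpha\ge\alpha_\epsilon+c\epsilon$.
\end{proof}

With this $\epsilon$, use $\pi^*$ as a candidate path for $M_{R,\epsilon}(n,n)$. The two perturbing terms have the same expectation, by the symmetry between $X$ and $Y$. Hence
$$E[W_n]+2\epsilon n\,E[R(X_{I+1},Y_{\pi^*(I)})]\le E[M_{R,\epsilon}(n,n)]+Cn/\delta^2 .$$
Lemmas \ref{univ} and \ref{neighbor} now give, for large $\delta$ and $n$,
\begin{equation}\label{negative}
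E[R(X_{I+1},Y_{\pi^*(I)})]\le-c/\delta .
\end{equation}

Let $\varphi$ be centered. We use exchangeability, then the independence of $X'$, and then Lemma \ref{gain}:
\begin{align*}
E[\varphi(X_I)\varphi(X_{I+1})W_n]&=E[\varphi(X')\varphi(X_{I+1})(W_n'-W_n)]\\
&\simeq E[\varphi(X')\varphi(X_{I+1})u_1]\\
&\simeq E\big[\varphi(X_{I+1})\langle\varphi,R(\cdot,Y_{\pi^*(I)})\rangle\big].
\end{align*}
Sum over an orthonormal basis of the centered functions. The right side becomes the left side of \eqref{negative}. The left side becomes $\COV(G_n,W_n)/n$, where
$$G_n:=\sum_{i=1}^n\sum_\varphi\varphi(X_i)\varphi(X_{i+1})=\sum_{i=1}^n\Big(\frac{\one_{\{X_i=X_{i+1}\}}}{p_{X_i}}-1\Big)$$
is a weighted count of repeated letters. Thus $\COV(G_n,W_n)\le-cn/\delta$. Since $\VAR[G_n]=(|\A|-1)n$, the Cauchy--Schwarz inequality gives $\VAR[W_n]\ge cn/\delta^2$.

\subsection*{The upper bound}
We combine a random shift with hypercontractivity, an idea of Benjamini, Kalai and Schramm \cite{BKS}. Every letter has influence of order one on the score, so we apply the idea to the position of the path instead.

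Put $K:=\lceil\delta^2\rceil$ and $h:=100K^4$. Let $m$ be a large integer, to be chosen in terms of $\delta$ but not of $n$. Let $\sigma$ be independent and uniform on $\{1,\dots,m\}$. Let $W^\sigma$ be the analogue of $W_n$ for the strings $X$ and $Y_{\sigma+1}\ldots Y_{\sigma+n}$. Let $\pi$ be a uniformly chosen optimal path for it, running from $(0,\sigma)$ to $(n,n+\sigma)$. In the rest of this section, $Y$ denotes the whole sequence $(Y_j)$.

Hide each letter of $Y$ independently with probability $1/K$, and call the masked sequence $\hat Y$. Define
$$\bar W:=E[W^\sigma\mid X,Y],\qquad\hat W:=E[W^\sigma\mid X,\hat Y].$$
Adding or removing a letter at the end of a string changes the optimal score by at most $C\delta$. This and the Efron--Stein inequality for the hidden letters give
\begin{equation}\label{approx}
|W_n-\bar W|\le C\delta m,\qquad E[(\bar W-\hat W)^2]\le C(n+m)/K .
\end{equation}
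So it suffices to show that $\VAR[\hat W]\le Cn/\delta^2$.

\begin{lemma}\label{reduce}
Let $v_i(x):=E[R(x,Y_{\pi(i)})\mid X,\hat Y]$. Then
$$\VAR[\hat W]\le C\sum_{x\in\A}\sum_{i=1}^nE[v_i(x)^2]+Cn/\delta^2 .$$
\end{lemma}

\begin{proof}
We have $E[\hat W|X]=E[W_n|X]$. Jensen's inequality and the symmetry between the strings give
\begin{align*}
\VAR\big[E[\hat W|\hat Y]\big]&\le\VAR\big[E[\bar W|Y]\big]\le\VAR\big[E[W_n|Y]\big]\\
&=\VAR\big[E[\hat W|X]\big]\le E\big[\VAR[\hat W|\hat Y]\big].
\end{align*}
The last step uses the independence of $X$ and $\hat Y$. Hence $\VAR[\hat W]\le2E[\VAR[\hat W|\hat Y]]$.

Let $\hat W^{(i)}$ be the value of $\hat W$ after $X_i$ is replaced by an independent letter $X'$. Keeping the path $\pi$ after the replacement shows that
$$\hat W-\hat W^{(i)}\le v_i(X_i)-v_i(X')+CP(\pi(i)=*\mid X,\hat Y).$$
Apply the one-sided Efron--Stein inequality given $\hat Y$, and use $E[g(\pi)]\le Cn/\delta^2$.
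\end{proof}

Fix $x\in\A$. Let $(Y^k,\pi^k)$, $k=1,\dots,K$, be conditionally independent copies of $(Y,\pi)$ given $(X,\hat Y)$. The vectors $(Y_j^1,\dots,Y_j^K)$ are i.i.d.\ in $j$.

Cut the rows into $N=\lfloor n/h\rfloor$ blocks of length $h$, leaving out fewer than $h$ rows. The $l$-th \emph{piece} of $\pi^k$ runs from its first visit to level $(l-1)h$ to its first visit to level $lh$. Let $j_l^k$ be its starting column and $g_l^k$ its number of gap steps. Let $f_l^k\in\mathbb R^h$ be the vector of the values $R(x,Y^k_{\pi^k(i)})$ along it. Writing $|\cdot|$ for the Euclidean norm, Jensen's inequality gives
\begin{equation}\label{replica}
\sum_iE[v_i(x)^2]\le\sum_{l=1}^NE\Big|\frac1K\sum_{k=1}^Kf_l^k\Big|^2+Ch .
\end{equation}
Put $q_l^k:=\lfloor j_l^k/h\rfloor$. Call block $l$ \emph{separated} if $|q_l^k-q_l^{k'}|\ge3$ for all $k\ne k'$.

\begin{lemma}\label{apart}
One can choose $m$, independently of $n$, so that each block is separated with probability at least $1-1/K$.
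\end{lemma}

\begin{proof}
We work conditionally on $X$. Let $j_l$ be the starting column of the $l$-th piece of $\pi$. Put $\psi_j:=P(j_l=j\mid Y)$ and $\hat\psi_j:=E[\psi_j\mid\hat Y]$. Since $j_l-\sigma$ is independent of $\sigma$, we have $E[\psi_j]\le1/m$. Also $0\le\psi_j\le1$ and $\sum_j\psi_j=1$. By hypercontractivity, there is $r<2$, depending only on $K$ and $p$, with $E[\hat\psi_j^2]\le(E[\psi_j])^{2/r}$. Therefore
$$P(|j_l^1-j_l^2|<3h)=\sum_{|j-j'|<3h}E[\hat\psi_j\hat\psi_{j'}]\le6h\sum_jE[\hat\psi_j^2]\le6h\,m^{1-2/r}.$$
Sum over the pairs of copies and take $m$ large.
\end{proof}

\begin{lemma}\label{cancel}
Let $B^n$ be the event that all but at most $N/K$ of the separated blocks satisfy
\begin{equation}\label{blockbound}
\Big|\sum_{k}f_l^k\Big|\le C\Big(\sum_k\sqrt{g_l^k}+\sqrt{Kh}\Big).
\end{equation}
For a suitable constant $C$, we have $P(B^n)\to1$ as $n\to\infty$.
\end{lemma}

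\begin{proof}
If $g_l^k>h/2$, then $|f_l^k|\le C\sqrt{g_l^k}$ trivially. So in block $l$ we need only consider $k$ in $\mathcal K_l:=\{k:g_l^k\le h/2\}$. Such a piece advances by between $h/2$ and $3h/2$ columns. It reads only letters in the \emph{window} $(q_l^kh,(q_l^k+3)h]$.

Consider a deterministic tuple $(q^k)_{k\in\mathcal K}$, with $\mathcal K\subset\{1,\dots,K\}$, whose entries differ pairwise by at least $3$. Its windows are disjoint. Call it \emph{bad} if \eqref{blockbound}, with sums over $\mathcal K$, fails for some choice of pieces. Here the $k$-th piece reads $Y^k$, starts in a column of $[q^kh,(q^k+1)h)$, and has $g^k\le h/2$ gap steps. We claim that
\begin{equation}\label{bad}
P(\text{the tuple is bad})\le e^{-h}.
\end{equation}
Fix the starting columns, for which there are at most $h^K$ choices. Fix a vector $w$ in a $1/2$-net of the unit sphere of $\mathbb R^h$ with at most $5^h$ points. Lemma \ref{chain}(1), applied to the functions $w_iR_x$, gives $w\cdot f^k\le C(\sqrt{g^k}+1+U_k)$ for all admissible pieces. Take each $U_k\ge0$ minimal with this property. Then $U_k$ depends only on the $k$-th window, so these variables are independent. Since $E[e^{U_k^2/2}]\le2$,
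$$P\Big(\sum_kU_k>4\sqrt{Kh}\Big)\le P\Big(\sum_kU_k^2>16h\Big)\le2^Ke^{-8h}.$$
The norm of a vector is at most twice its largest inner product with the net. As $K\le\sqrt{Kh}$ and $(2h)^K5^he^{-8h}\le e^{-h}$, this proves \eqref{bad}.

For each $k$, the sequence $(q_l^k)_l$ is nondecreasing with values in $[0,2N]$. So the data $(q_l^k,\mathcal K_l)_{k,l}$ can take at most $16^{KN}$ values. Fix one of them. For given $k$ and $q$, at most two blocks $l$ have $k\in\mathcal K_l$ and $q_l^k=q$. Hence the windows of a block meet those of at most $10K^2$ blocks, counting itself. Among any $N/K$ or more separated blocks, we can thus find at least $N/(10K^3)$ whose windows are all disjoint. The events that their tuples are bad are independent. A union bound over the data and over the subsets of blocks gives
$$1-P(B^n)\le16^{KN}\,2^N\exp\Big(-\frac{hN}{10K^3}\Big)=\big(2\cdot16^Ke^{-10K}\big)^N\to0 .\qedhere$$
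\end{proof}

A block satisfying \eqref{blockbound} contributes at most $C(K^{-1}\sum_kg_l^k+h/K)$ to the sum in \eqref{replica}. Any other block contributes at most $Ch$. By Lemmas \ref{apart} and \ref{cancel}, the expected number of other blocks is at most $3N/K$ for large $n$. Therefore
$$\sum_iE[v_i(x)^2]\le C\big(E[g(\pi)]+n/K+h\big)\le Cn/\delta^2 .$$
Together with Lemma \ref{reduce} and \eqref{approx}, this completes the proof of Theorem \ref{var}.

\section{The cases of the binary and the genetic alphabet}\label{examples}

\paragraph{Nearly fair binary letters.} Let $\A=\{0,1\}$ and let $S$ be the identity matrix. Then $s(1)-s(0)=p_1-p_0$ and $R(x,y)=2(x-p_1)(y-p_1)$. Suppose that $p_1-p_0=\theta/\delta$ for a fixed $\theta>0$. Theorem \ref{bias} gives
$$\beta_n(0,1)\simeq\frac\theta\delta,\qquad\Theta(0,1)\simeq\frac{\theta-\alpha}\delta,\qquad\Theta(1,0)\simeq\frac{-\theta-\alpha}\delta .$$
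So the criterion of \cite{AHM} has a sharp threshold. If $\theta>\alpha$, it holds for all large $\delta$. If $\theta<\alpha$ and $\delta$ is large, the bias is positive, but the criterion fails for both letter changes and every $\epsilon$.

\medskip\paragraph{Four equiprobable letters.} For the identity matrix on $\{A,T,C,G\}$, we have $s=0$ and $\|R\|^2=3/16$. Hence $\lambda(S)=1/4+3\alpha/(16\delta)+o(1/\delta)$, and $\Theta(a,b)\simeq-\alpha/(2\delta)$ for all $a\ne b$. By Theorem \ref{var}, $\VAR[L_n]$ has order $n/\delta^2$. The scaling theory of \cite{DHL} predicts the order $n^{2/3}$ for this model. For large $\delta$ the variance is in fact eventually linear in $n$, with a small coefficient.

\medskip\paragraph{The BLASTZ matrix.} Take the matrix and the frequencies $p_A=p_T=0.4$, $p_C=p_G=0.1$ of \cite[Section 5]{AHM}. Then $\mu=-16.15$ and
$$(s(A),s(T),s(C),s(G))=(16.45,\ 19.85,\ -72.55,\ -72.65).$$
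By \eqref{frozen2}, the criterion holds for the change $C\to A$ at every sufficiently large gap penalty. By \eqref{var2}, $\VAR[L_n]/n$ approaches $2\|s\|^2\approx2640$ when first $n$ and then $\delta$ tend to infinity. Without gaps, the value is about $7713$.

Our proofs give no numerical value for $\alpha$ or for $\delta_0$. In particular, we make no claim about the specific penalties $400$ and $1200$.

\section{Appendix: Large Deviations}

We use the following published results.

\smallskip\noindent\emph{McDiarmid and Efron--Stein} \cite[Theorems 6.2 and 3.1]{BLM}. Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be obtained by resampling the $i$-th one. Then $\VAR[Z]\le\sum_iE[(Z-Z^{(i)})_+^2]$. If changing the $i$-th variable changes $Z$ by at most $c_i$, then $P(Z-E[Z]>u)\le\exp(-2u^2/\sum_ic_i^2)$. For sums, this is Hoeffding's inequality.

\smallskip\noindent\emph{Hypercontractivity} \cite[Chapter 10]{OD}. Let $\hat Y$ be obtained by hiding each letter of $Y$ independently with probability $\tau\in(0,1)$. There is $r\in(1,2)$, depending only on $\tau$ and $\min_xp_x$, such that $\|E[\psi|\hat Y]\|_2\le\|\psi\|_r$ for every function $\psi$ of finitely many letters of $Y$. (The left side equals the $L^2$ norm of the image of $\psi$ under the noise operator with parameter $\sqrt{1-\tau}$.)

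\smallskip\noindent\emph{Dudley's inequality} \cite[Theorem 8.1.6]{Ver}. Let $(Z_x)$ be indexed by a finite pseudometric space of diameter at most $F$, with covering numbers $\mathcal N(\cdot)$. Suppose that $P(|Z_x-Z_y|>u\,d(x,y))\le4e^{-u^2/8}$ for all $x,y$ and $u\geq 0$. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{x,y}|Z_x-Z_y|\le C\Big(\int_0^F\sqrt{\ln\mathcal N(r)}\,dr+uF\Big).$$

A plain union bound over paths would lose a logarithm in the next lemma, and with it the exact powers of $\delta$ in our theorems.

\begin{lemma}\label{chain}
In each of the following situations, there is a variable $U\ge0$ with $P(U>u)\le e^{-u^2}$ for which the stated bound holds. The constant $C$ is absolute.
\begin{enumerate}
\item Let $f_1,\dots,f_n$ be centered functions on $\A$, and let $F^2=\sum_i\|f_i\|_\infty^2$. All paths $\pi$ from a fixed point of level $0$ to level $n$ satisfy
$$\Big|\sum_if_i(Y_{\pi(i)})\Big|\le CF\big(\sqrt{g(\pi)}+1+U\big).$$
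\item Fix integers $t,k\ge1$ and $r$, and signs $\sigma_1,\dots,\sigma_t$. All $\gamma:[0,t)\to\Z$ which jump only at multiples of $2^{-k}$ satisfy
$$\Big|\sum_{l=1}^t\sigma_l\int_{l-1}^ldB_{\gamma(u)+r}(u)\Big|\le C\sqrt t\,\big(\sqrt{J(\gamma)}+1+U\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Assume $F>0$, and let $Z_\pi$ be the sum in question. Give row $i$ the weight $\|f_i\|_\infty^2$. Let $d(\pi,\pi')^2$ be the total weight of the rows with $\pi(i)\ne\pi'(i)$. Then $Z_\pi-Z_{\pi'}$ is a difference of two sums over these rows, and each sum has independent centered terms. So Hoeffding's inequality gives the hypothesis of Dudley's inequality.

Consider the paths with at most $N\ge1$ gap steps, and let $0<\epsilon\le1$. Cut the rows greedily into intervals, each of which is a single row or has weight at most $\epsilon^2F^2/N$. Two consecutive intervals together exceed this weight, so there are $Q\le2N/\epsilon^2+1$ intervals. Attribute a step $(0,1)$ at level $i-1$ to row $i$, ignoring those at level $n$. Record for each interval the number of gap steps of each type.

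Two paths with the same record enter each interval in the same column. They agree on the single rows and on the intervals without gap steps. At most $N$ intervals remain, so their distance is at most $\epsilon F$. Hence
$$\mathcal N(\epsilon F)\le\binom{2Q+N}{N}\le(7e/\epsilon^2)^N .$$
Apply Dudley's inequality, and Hoeffding's inequality for the path without gaps. With probability at least $1-4e^{-u^2}$, all these paths satisfy $|Z_\pi|\le CF(\sqrt N+u)$. Replace $u$ by $u+\sqrt{N+2}$ and sum over $N\ge1$. The total failure probability is at most $e^{-u^2}$, which proves (1).

(2) Use the same argument, with the intervals of length $2^{-k}$ as rows of weight $2^{-k}$, and with unit jumps up and down as the two types of gap steps. The increment between $\gamma$ and $\gamma'$ is Gaussian with variance $2d(\gamma,\gamma')^2$, and $F^2=t$.
\end{proof}

\end{document}
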